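# How the single row facility layout polytope depends on the facility lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** The single row facility layout problem (SRFLP) has one distance polytope for each vector of facility lengths. We ask how its faces, viewed as sets of layouts, change with the lengths. We show that, for every scale-invariant semialgebraic condition on $k$ lengths, defined over the integers, some set of layouts is a face exactly when the condition holds. The construction adds auxiliary facilities, whose lengths are irrelevant. It follows that deciding whether a list of layouts is the set of optima of some integer instance is equivalent to Hilbert's tenth problem over the rationals. We also show that $n$ facilities admit between $2^{\Omega(n^4)}$ and $2^{O(n^4\log n)}$ different families of faces, and that the largest number of facets lies between $2^{\Omega(n^3)}$ and $2^{O(n^3\log n)}$. The lower bounds use exponentially large integer lengths.

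**Keywords** Facility layout · Polyhedral combinatorics · Universality

**Mathematics Subject Classification** 90C57 · 52B05 · 14P10

## 1 Introduction

Let $N$ be a set of $n$ facilities with positive lengths $\ell_a$. An *ordering* places them side by side, starting at the origin. We write $p_a$ for the position of the centre of facility $a$, and $d_{ab}=|p_a-p_b|$. A *layout* is an ordering taken up to reversal. Given costs $c_{ab}$, the SRFLP is to find a layout $\pi$ that minimises
$$c\cdot d^\pi=\sum_{\{a,b\}\subset N}c_{ab}\,d^\pi_{ab}.$$

Amaral and Letchford [3] introduced the *distance polytope* $P(n,\ell)$, the convex hull of the vectors $d^\pi$. We identify each face with the set of layouts on it. The non-empty faces are then the possible sets of optimal layouts. We call the family of all faces the *face structure* of $\ell$.

How does the face structure depend on $\ell$? For $n=3$ the polytope is always a triangle. For general $n$, each class of facets found in [3] is tight on layouts that can be described without reference to the lengths. One might guess that the lengths do not matter, or that they matter only through comparisons between sums of lengths.

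Both guesses are wrong. Any scale-invariant condition on $\ell_1,\dots,\ell_k$ built from integer polynomial equations and inequalities is, for a suitable $n$, the exact condition for some set of layouts to be a face (Theorem 1). For example, a certain set of layouts is a face if and only if $\ell_1^2+\ell_2^2=\ell_3^2$. We also determine the number of face structures, and the largest number of facets, up to a logarithmic factor in the exponent (Theorem 2).

Section 2 discusses earlier work, and Sect. 3 develops the tools. Theorem 1 and its consequences are in Sect. 4, and Theorem 2 is in Sect. 5. Section 6 lists open questions.

Lengths are positive reals unless stated otherwise, and $\ell(S)=\sum_{a\in S}\ell_a$. A *potential* is an affine function of the positions $p_a$. We usually specify costs in the normalised form
$$\gamma(a,b)=\frac{c_{ab}}{\ell_a\ell_b},\qquad \gamma(A,b)=\frac1{\ell(A)}\sum_{a\in A}\ell_a\gamma(a,b).$$
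The slack of the clique inequality of [3] on a set $S$ is
$$K_S=\sum_{\{a,b\}\subset S}\ell_a\ell_bd_{ab}-\frac16\Big(\ell(S)^3-\sum_{a\in S}\ell_a^3\Big).$$
Three elementary facts will be used repeatedly. The second is Smith's rule [21].

**Proposition 1**

(a) *Let $Y_y$ be the total length of the members of $S$ that precede $y$. Then*
$$K_S=\sum_{y\notin S}\ell_yY_y\,(\ell(S)-Y_y).\tag{1}$$
*Thus $K_S\ge0$, with equality exactly when $S$ is consecutive.*

(b) *The potential $\sum_a\omega_a\ell_ap_a$ is minimised exactly by the orderings along which $\omega$ is non-increasing.*

(c) *Let $f$ be $c\cdot d$ plus a potential. Suppose that a consecutive sequence $A$ of facilities is immediately followed by $b$, and let $L$ be the set of facilities before $A$. Exchanging $A$ and $b$ increases $f$ by*
$$\kappa+2\ell(A)\ell_b\sum_{y\in L}\ell_y\big(\gamma(A,y)-\gamma(b,y)\big),\tag{2}$$
*where $\kappa$ does not depend on how the other facilities are placed.*

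*Proof* (a) Lemma 1 of [3], a polynomial identity in the lengths, gives $K_S=0$ when $S$ is consecutive. Inserting $y$ adds $\ell_y$ to the distance of each pair that it separates.

(b) If $a$ immediately precedes $b$, exchanging them adds $\ell_a\ell_b(\omega_a-\omega_b)$.

(c) The sequence $A$ moves right by $\ell_b$, and $b$ moves left by $\ell(A)$. Each other facility $y$ contributes $\pm\ell(A)\ell_b\ell_y(\gamma(A,y)-\gamma(b,y))$, with the plus sign when $y\in L$. The changes in the potential and in the distances between $A$ and $b$ are constants. □

## 2 Literature review

One line of work concerns layout polyhedra.

- Amaral and Letchford [3] proved that $P(n,\ell)$ has dimension $\binom n2-1$ and affine hull $K_N=0$. They derived clique, pure hypermetric and strengthened pure negative-type facets. The tests in Sect. 3.3 extend the exchange argument of their dimension proof to blocks of facilities.
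- Letchford et al. [12] studied the unit-length polytope and its Minkowski sum with the cut cone.
- Amaral [2] and Sanjeevi and Kianfar [19] used betweenness variables. Their polytope does not involve the lengths, and $P(n,\ell)$ is an affine image of it.

We know of no earlier study of how the face structure varies with $\ell$.

A second line concerns universality.

- Mnëv [14] and Richter-Gebert [18] showed that realisation spaces of polytopes are as complicated as primary semialgebraic sets, up to stable equivalence. Sturmfels [22] related rational realisability to Hilbert's tenth problem over $\mathbb Q$. Goodman et al. [10] used repeated squaring to force doubly exponential coordinates. Our corollaries follow these models.
- Billera and Sarangarajan [6] obtained all 0–1 polytopes as faces of asymmetric travelling salesman polytopes. De Loera and Onn [7] obtained all rational polytopes as three-way transportation polytopes.

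In the first group of results, the point configuration is designed freely. In the second, a single fixed polytope is embedded. Here the family of polytopes is prescribed, and it is the dependence on its $n$ parameters that is universal.

Finally, Frank and Tardos [8] showed that a linear objective over 0–1 vectors can be replaced by an equivalent one whose bit size is polynomial in the dimension. Bentert et al. [4] extended this to many non-additive objectives. Corollary 3 shows that no such reduction preserves the set of optimal layouts in the SRFLP.

## 3 Cells and tests: fundamentals

### 3.1 Definition

Fix a set $C$ of facilities, called the *core*, and costs $c$ on its pairs. A *$c$-cell* is the set of orderings of $C$ that minimise $c\cdot d+\varphi$, for some potential $\varphi$. These are the cells of a regular subdivision of the scheduling polytope of Queyranne [17].

We also fix a reference ordering of $C$. An ordering of a subset $T\subset C$ is regarded as an ordering of $C$ by putting $C\setminus T$ in front, in reference order.

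**Lemma 1** *Every cell of $T$, for the restriction of $c$ to the pairs inside $T$, is a $c$-cell of $C$.*

*Proof* By Proposition 1(b), the orderings of $T$ are exactly the minimisers of some potential on $C$. On these orderings, each distance with an end outside $T$ agrees with a potential, and so can be cancelled. Now add a large multiple of the first potential. □

### 3.2 From cells to faces

Let $Q_1,\dots,Q_J$ be non-empty sets of orderings of $C$, and let $\sigma^*$ be an ordering of $C$. We call $c$ *compatible* with these data if every $Q_j$ is contained in a $c$-cell, and the cell containing $Q_1$ can be chosen to miss $\sigma^*$.

Let $N$ consist of $C$ and new facilities $w_0,\dots,w_J$ of arbitrary lengths. Write $[j,\sigma]$ for the layout $(w_0,\dots,w_{j-1},\sigma,w_j,\dots,w_J)$, and put
$$F=\{[j,\sigma]:1\le j\le J,\ \sigma\in Q_j\},\qquad \pi^*=[1,\sigma^*].\tag{3}$$
The next lemma finds a Cayley embedding (see [11]) among the faces of $P(n,\ell)$.

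**Lemma 2**

(a) *If all the $Q_j$ are $c$-cells for the same $c$, then $F$ is a face of $P(n,\ell)$.*

(b) *If a compatible $c$ exists, then some facet contains $F$ and misses $\pi^*$.*

(c) *If $\hat c\cdot d\ge\beta$ induces such a facet, then the restriction of $\hat c$ to $C$ is compatible.*

*Proof* (a) Let $G$ be the set of all layouts $[j,\sigma]$. A layout belongs to $G$ exactly when $C$ is consecutive, every core facility lies between $w_0$ and $w_J$, and $w_{j-1}$ lies between $w_0$ and $w_j$ for $j\ge2$. Each condition says that a clique or triangle inequality is tight. So $G$ is a face.

Let $z_j$ be the indicator that the core lies in the $j$th gap, and let $h_j=(\ell_{w_{j-1}}+\ell_{w_j})/2$. On $G$ we have $d(w_{j-1},w_j)=h_j+\ell(C)z_j$. For $a\in C$, the difference $d(a,w_{j-1})-d(a,w_j)$ at $[i,\sigma]$ equals $-h_j$ if $i<j$, equals $h_j$ if $i>j$, and equals $2p_a^\sigma$ plus a constant if $i=j$. Hence $z_j$ and $z_jp_a^\sigma$ are affine functions of $d$ on $G$.

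Choose potentials $\varphi_j$ such that $c\cdot d^\sigma+\varphi_j(\sigma)$ is non-negative and vanishes exactly on $Q_j$. The function $c\cdot d^\sigma+\sum_jz_j\varphi_j(\sigma)$ is then affine and non-negative on $G$, and vanishes exactly on $F$. Thus $F$ is a face of $G$.

(b) Apply (a) to the cells that contain the $Q_j$. This gives a face that contains $F$ and misses $\pi^*$. A proper face is an intersection of facets, and one of these must miss $\pi^*$.

(c) Let $c$ be the restriction. For fixed $j$, the cost of $[j,\sigma]$ under $\hat c$ is $c\cdot d^\sigma$ plus a potential. So the non-empty set of all $\sigma$ with $[j,\sigma]$ on the facet is a $c$-cell. □

### 3.3 Tests

A *test* $(A,b,u)$ consists of a non-empty sequence $A$ of core facilities and two further core facilities $b$ and $u$. It gives four orderings of $A\cup\{b,u\}$:
$$\sigma_1=(A,b,u),\quad\sigma_2=(u,b,A),\quad\sigma_3=(b,A,u),\quad\sigma_4=(u,A,b).$$
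Put $Q^=(A,b,u)=\{\sigma_1,\dots,\sigma_4\}$ and $Q^>(A,b,u)=\{\sigma_2,\sigma_3,\sigma_4\}$. The *discrepancy* of the test is $\Delta=\gamma(A,u)-\gamma(b,u)$.

**Lemma 3**

(a) *If a $c$-cell contains $Q^>$, then $\Delta\ge0$. Moreover, $\Delta=0$ exactly when that cell also contains $\sigma_1$.*

(b) *Fix $\gamma(y,u)$ for $y\in A\cup\{b\}$. Let $\gamma=2M$ on pairs inside $A$, and $\gamma=M$ between $A$ and $b$. For all large $M$, and whatever the remaining costs, $Q^=$ is a cell if $\Delta=0$, and $Q^>$ is a cell if $\Delta>0$.*

*Proof* Let $f$ be $c\cdot d$ plus a potential. Applying (2) once with $u$ on each side gives
$$f(\sigma_1)+f(\sigma_2)-f(\sigma_3)-f(\sigma_4)=2\ell(A)\ell_b\ell_u\,\Delta.\tag{4}$$
This proves (a).

For (b), Lemma 1 lets us work in $A\cup\{b,u\}$. Up to a constant, the cost is $M(K_A+K_{A\cup\{b\}})+g$, where $g$ collects the terms involving $u$.

Let $\psi=\sum_{a\in A}\omega_a\ell_ap_a$, where $\omega$ decreases strictly along $A$ and $\sum_a\omega_a\ell_a=0$. When $A$ is consecutive, $\psi$ depends only on its internal order. So the orderings that minimise $K_A+K_{A\cup\{b\}}$, and subject to this minimise $\psi$, are $\sigma_1,\dots,\sigma_4$.

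Among $\sigma_2,\sigma_3,\sigma_4$, the potential $p_u$ singles out $\sigma_3$, and $p_b-p_a$ (for $a\in A$) singles out $\sigma_4$. Hence some potential $\varphi$ makes $g+\varphi$ constant on these three orderings. By (4), its value at $\sigma_1$ is larger by $2\ell(A)\ell_b\ell_u\Delta$. For large $M$, the potential $\sqrt M\psi+\varphi$ gives the required cell. □

## 4 Universality

Let $k\ge2$. For $x\in\mathbb R^k_{>0}$ and $i<k$, put $\xi_i=x_i/x_k$. A *semialgebraic cone* is a set $Z\subset\mathbb R^k_{>0}$ defined by a Boolean combination of polynomial equations and inequalities in $\xi$, with integer coefficients. By passing to conjunctive normal form, removing negations and multiplying the equations within each clause, we can describe $Z$ by a conjunction of clauses
$$q(\xi)=0\ \ \vee\ \ q_1(\xi)>0\ \ \vee\ \cdots\ \vee\ \ q_r(\xi)>0.\tag{5}$$
Here $r=0$ and $q=1$ are allowed. The *size* of the description is its number of symbols, when each polynomial is written as an expression in $1,\xi_1,\dots,\xi_{k-1}$ using $+$, $-$ and $\times$.

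By the Tarski–Seidenberg theorem, the lengths for which a given set of layouts is a face form a semialgebraic cone. We now work towards a converse.

### 4.1 Averaging equations

Consider real unknowns $t_\alpha$, together with the constant $t_0=0$. An *averaging equation* has the form
$$x_it_\alpha+x_{i'}t_\beta=(x_i+x_{i'})\,t_\delta\qquad(i\ne i').\tag{6}$$
A system of such equations *expresses* a relation if, for every $x\in\mathbb R^k_{>0}$, eliminating its auxiliary unknowns leaves exactly that relation. The next lemma is in the spirit of Valiant's simulation of formulas by determinants [23].

**Lemma 4** *The relation $t''=t+t'$ is expressed by three averaging equations. If $q$ is an expression with $s$ symbols, then $t'=q(\xi)t$ is expressed by $O(s)$ averaging equations.*

*Proof* For the sum, introduce $y,y'$ and require
$$x_1y+x_kt_0=(x_1+x_k)t,\quad x_1t_0+x_ky'=(x_1+x_k)t',\quad x_1y+x_ky'=(x_1+x_k)t''.$$
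Taking $t''=t_0$ gives negation. The equation $x_it+x_kt'=(x_i+x_k)t_0$ says that $t'=-\xi_it$. Now use induction on the expression, with $(q\pm q')t=qt\pm q't$ and $(qq')t=q(q't)$. □

### 4.2 Encoding equations by tests

Given a system of averaging equations, we put the following facilities in the core:

- facilities $1,\dots,k$, with lengths $x_1,\dots,x_k$;
- a facility $v_\alpha$ for each $t_\alpha$, including $t_0$;
- a facility $u_0$, and a facility $u_E$ for each equation $E$.

An equation $E$ of the form (6) receives six *equation tests*:
$$(u_E,u_0,v_\alpha),\quad(u_E,u_0,v_\beta),\quad(u_E,u_0,v_\delta),$$
$$(i,v_\alpha,u_E),\quad(i',v_\beta,u_E),\quad((i,i'),v_\delta,u_E).$$

Given values of the unknowns and a number $M$, the *standard costs* are defined as follows.

- $\gamma(v_\alpha,u_0)=\gamma(v_\alpha,u_E)=t_\alpha$ for all $\alpha$ and $E$.
- $\gamma(i,u_E)=t_\alpha$ and $\gamma(i',u_E)=t_\beta$ when $E$ is the equation (6).
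- $\gamma=2M$ on pairs inside $\{1,\dots,k\}$.
- $\gamma=M$ on all pairs $\{i,v_\alpha\}$, $\{v_\alpha,v_\beta\}$ and $\{u_E,u_0\}$.
- $\gamma=0$ elsewhere.

**Lemma 5** *The following hold for any lengths of the facilities $v_\alpha$, $u_0$ and $u_E$.*

(a) *If the set $Q^=$ of every equation test lies in a $c$-cell, then the system is solved by*
$$t_\alpha=\gamma(v_\alpha,u_0)-\gamma(v_0,u_0).\tag{7}$$

(b) *For the standard costs with $M$ large, $Q^>(v_\alpha,v_0,u_0)$ is a cell whenever $t_\alpha>0$. If the given values solve the system, then the set $Q^=$ of every equation test is also a cell.*

*Proof* (a) By Lemma 3(a), all six discrepancies vanish. Hence $\gamma(i,u_E)=\gamma(v_\alpha,u_0)$ and $\gamma(i',u_E)=\gamma(v_\beta,u_0)$. The average of these two numbers, with weights $x_i$ and $x_{i'}$, equals $\gamma(v_\delta,u_0)$. Subtracting $\gamma(v_0,u_0)$ gives (6).

(b) Every test mentioned has the cost pattern required in Lemma 3(b). The test $(v_\alpha,v_0,u_0)$ has discrepancy $t_\alpha$. The tests of a satisfied equation have discrepancy zero. □

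### 4.3 The universality theorem

**Theorem 1** *Let $Z\subset\mathbb R^k_{>0}$ be a semialgebraic cone, described by clauses (5) of total size $s$. One can construct in polynomial time an integer $n=O(k+s)$, a set $F$ of $O(k+s)$ layouts of $n$ facilities, and a layout $\pi^*\notin F$, such that the following are equivalent for every $\ell\in\mathbb R^n_{>0}$:*

(i) *$(\ell_1,\dots,\ell_k)\in Z$;*

(ii) *$F$ is a face of $P(n,\ell)$;*

(iii) *some facet of $P(n,\ell)$ contains $F$ and misses $\pi^*$.*

*Proof* Introduce an unknown $t_*$. For each clause (5), introduce new unknowns $y_1,\dots,y_r$ and the relation
$$q(\xi)\Big(\sum_{i=1}^rq_i(\xi)y_i-t_*\Big)=0.\tag{8}$$
Call $t_*$ and all the $y_i$ the *signed* unknowns.

If the relations (8) have a solution with $t_*>0$ and all $y_i\ge0$, then every clause holds, so $x\in Z$. Conversely, if $x\in Z$, there is a solution with $t_*=1$ and all $y_i>0$. This is clear for a clause with $q(\xi)=0$. In any other clause some $q_i(\xi)$ is positive, so we can take the clause's other unknowns small and solve for $y_i$.

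Express the relations (8) by $O(s)$ averaging equations, and build the core of Sect. 4.2. Let $Q_1,\dots,Q_J$ consist of the sets $Q^>(v_\alpha,v_0,u_0)$ for the signed unknowns and the sets $Q^=$ of the equation tests. Take $Q_1=Q^>(v_*,v_0,u_0)$, and let $\sigma^*$ be the ordering $\sigma_1$ of this test. Define $F$ and $\pi^*$ by (3). They do not depend on $\ell$.

If (i) holds, take the standard costs of a solution whose signed unknowns are positive. By Lemma 5(b), every $Q_j$ is a cell. Lemma 2(a) gives (ii).

If (ii) holds, then $F$ is an intersection of facets, which gives (iii).

If (iii) holds, Lemma 2(c) supplies a compatible $c$. By Lemma 5(a), the values (7) solve the system. By Lemma 3(a), the signed unknowns are non-negative and $t_*>0$. This gives (i). □

### 4.4 Consequences

**Corollary 1** *For every positive real algebraic number $\zeta$, there is a set of layouts that is a facet for some real lengths, but only for lengths with $\ell_1/\ell_2=\zeta$. In particular, some facets occur for real lengths and never for integer lengths.*

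*Proof* The minimal polynomial of $\zeta$ and an isolating interval define the cone $Z=\{x:x_1/x_2=\zeta\}$. Take any $\ell$ satisfying (i), and a facet $H$ as in (iii). Whenever $H$ is a facet, (iii) holds, and therefore so does (i). □

An *integer instance* has positive integer lengths and non-negative integer costs. The *inverse problem* asks whether a given non-empty list of layouts is exactly the set of optimal layouts of some instance.

**Corollary 2**

(a) *For integer instances, the inverse problem is equivalent, under computable reductions, to deciding whether an integer polynomial has a rational zero.*

(b) *For integer instances in which a designated facility must have length 1, it is undecidable.*

(c) *For real instances, it is $\exists\mathbb R$-hard.*

*Proof* Every face is the optimal set for some non-negative costs, since we may add a multiple of the equation $K_N=0$. If the lengths are rational, both lengths and costs can be made integral.

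Given a polynomial $q$ in $r$ variables, apply Theorem 1 with $k=2r+1$ and
$$Z=\{x:\ q(\xi_1-\xi_2,\dots,\xi_{2r-1}-\xi_{2r})=0\}.$$
Then $F$ is a face for some real lengths exactly when $q$ has a real zero. It is a face for some integer lengths exactly when $q$ has a rational zero. It is a face for some integer lengths with $\ell_k=1$ exactly when $q$ has an integer zero. The existence of integer zeros is undecidable [13], and the existence of real zeros is $\exists\mathbb R$-complete already in degree four (see [20]). This proves (b), (c) and one direction of (a).

For the other direction, the inverse problem asks for a rational solution $(\ell,c)$ of finitely many polynomial equations and strict inequalities. Replace each inequality $g>0$ by $g\,(y_1^2+\dots+y_4^2)=1$, with new variables $y_i$. Then add the squares of all the equations. □

Recent preprints [5,15] state that the existence of rational zeros is undecidable. If so, the inverse problem for integer instances is undecidable even when no length is prescribed. None of our proofs uses these preprints.

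**Corollary 3** *For infinitely many $n$, there is an integer instance on $n$ facilities such that every integer instance with the same optimal layouts has a length of at least $2^{2^{\Omega(n)}}$.*

*Proof* Apply Theorem 1 to the conditions $\xi_1=2$ and $\xi_{i+1}=\xi_i^2$ for $1\le i\le k-2$. They have size $O(k)$, have positive integer solutions, and force $\ell_{k-1}=2^{2^{k-2}}\ell_k$. □

## 5 Counting face structures and facets

The list $F$ in Theorem 1 has only $O(n)$ layouts. We now use larger cells to store $m^3$ bits with $O(m)$ facilities.

### 5.1 The construction

Fix $m\ge2$ and an index $h\in\{1,\dots,m\}$. Let $X$ be an $m\times m$ matrix with entries in $\{0,\dots,2^m-1\}$. The number
$$\theta(X)=\sum_{i,j}X_{ji}\,2^{m(i-1)+m^2(j-1)}$$
takes each value in $\{0,\dots,2^{m^3}-1\}$ for exactly one $X$.

The core contains:

- a *ruler* $R$, made of $m$ facilities with lengths $1,2,\dots,2^{m-1}$;
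- *markers* $a_i,a_i'$, both of length $\lambda_i=2^{m(i-1)}$, for $1\le i\le m$;
- *separators* $e_i,e_i'$ and *brackets* $b_j,b_j'$, for $1\le i,j\le m$.

Put $A=(a_1,\dots,a_m)$, $A'=(a_1',\dots,a_m')$ and $\Lambda=\sum_i\lambda_i$. Let $k=m+2$, $x_{m+1}=2^{m^2}\Lambda$ and $x_k=\Lambda$, and leave $x_1,\dots,x_m$ free. By Lemma 4 and Horner's rule, $O(m)$ averaging equations express
$$\sum_{j=1}^m\xi_{m+1}^{\,j-1}t_j=\xi_ht_*.\tag{9}$$
Add to the core the facilities that Sect. 4.2 associates with this system. Their number does not depend on $h$. All unspecified lengths, including those of the $w_j$, are 1.

For each $j$, let $B_j=R\cup\{b_j,b_j'\}$, and let $T_j$ consist of $B_j$, the markers and the separators. Let $W_j$ be the set of orderings of $T_j$ with the following properties.

**(W1)** The markers and separators appear in the order
$$\{a_1,a_1'\},\,e_1,\,e_1',\,\{a_2,a_2'\},\,e_2,\,e_2',\,\dots,\,\{a_m,a_m'\},\,e_m,\,e_m'.$$
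The two markers of each pair are adjacent, in either order. Also, $b_j$ precedes all of $R$, and $b_j'$ follows all of $R$.

**(W2)** All of $B_j$ lies in one *station* $q\in\{1,\dots,m+1\}$. Station 1 is the space before $e_1$, station $m+1$ is the space after $e_m'$, and any other station $q$ is the space between $e_{q-1}'$ and $e_q$.

**(W3)** If $q\le m$, the members of $B_j$ that precede the pair $\{a_q,a_q'\}$ have total length $1+X_{jq}$.

In (W3), those members must be $b_j$ and the unique subset $S_{jq}\subset R$ of length $X_{jq}$.

We apply (3) to the following sets of orderings.

1. The set $Q_1=Q^>(v_*,v_0,u_0)$, with $\sigma^*$ as in Theorem 1.
2. The sets $Q^=$ of the equation tests for (9).
3. For each $r\in R$ and $U\in\{A,A'\}$, the set of all orderings of $U\cup\{r\}$ in which $r$ is first or last.
4. The sets $Q^=(y,u_0,v_\alpha)$ and $Q^=(U,v_\alpha,y)$, where $(U,y,\alpha)$ runs through $(A,r,*)$ and $(A',r,0)$ for $r\in R$, and through $(A,b_j,0)$ and $(A',b_j,j)$ for $1\le j\le m$.
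5. For each $j$, the set of orderings in $W_j$ in which $a_i$ precedes $a_i'$ for all $i>q$.

There are $O(m)$ sets, and therefore $O(m)$ facilities in total.

### 5.2 Compatible costs

**Lemma 6** *Suppose that $c$ is compatible with the sets of types 1, 3, 4 and 5, and define the $t_\alpha$ by (7). Then $t_*>0$ and*
$$\gamma(a_i',b_j)-\gamma(a_i,b_j)=X_{ji}\,t_*\qquad(1\le i,j\le m).\tag{10}$$
*If the sets of type 2 also lie in $c$-cells, then $x_h=\theta(X)$.*

*Proof* Type 1 gives $t_*>0$. In a set of type 3, exchange two adjacent markers, once with $r$ first and once with $r$ last. By (2), neither $\gamma(a_i,r)$ nor $\gamma(a_i',r)$ depends on $i$. Type 4 then gives
$$\gamma(a_i,r)-\gamma(a_i',r)=t_*,\qquad\gamma(A',b_j)-\gamma(A,b_j)=t_j.\tag{11}$$

In the $j$th set of type 5, exchange $a_i$ and $a_i'$, once with $q=i$ and once with $q=m+1$. The sets of facilities before the pair differ by $S_{ji}\cup\{b_j\}$. So (2) yields
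$$\sum_{y\in S_{ji}\cup\{b_j\}}\ell_y\big(\gamma(a_i,y)-\gamma(a_i',y)\big)=0.$$
With the first equation in (11), this is (10).

The second equation in (11) now gives $t_j=t_*\sum_i\lambda_iX_{ji}/\Lambda$. Thus (9) reads $t_*\theta(X)/\Lambda=t_*x_h/\Lambda$, and Lemma 5(a) proves the last claim. □

**Lemma 7** *For every $X$, some $c$ is compatible with the sets of types 1, 3, 4 and 5. If $x_h=\theta(X)$, some $c$ is compatible with all five types.*

*Proof* *Step 1: types 1 to 4.* Put $t_*=1$ and $t_j=\sum_i\lambda_iX_{ji}/\Lambda$. If $x_h=\theta(X)$, extend these values to a solution of the averaging system. Otherwise set the auxiliary unknowns to zero and disregard type 2. Define $c^0$ by the standard costs together with
$$\gamma(y,u_0)=M,\quad\gamma(y,v_\alpha)=t_\alpha\qquad(y\in R\cup\{b_1,\dots,b_m\}),$$
$$\gamma(a_i,v_\alpha)=\gamma(a_i',v_\alpha)=M,\quad\gamma(a_i,r)=1,\quad\gamma(a_i',b_j)=X_{ji}\qquad(r\in R).$$
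Also put $\gamma=2M$ inside $A$ and inside $A'$, and $\gamma=0$ on all remaining pairs.

For large $M$, the sets of types 1 and 2 are cells by Lemma 5(b), and those of type 4 are cells by Lemma 3(b). For type 3, the term $2MK_U$ forces $U$ to be consecutive. The remaining cost on $U\cup\{r\}$ is then constant, because $\gamma(\cdot,r)$ is constant on $U$. So these sets are cells too. Fix such an $M$.

By Lemma 1, all these sets remain cells if we alter the costs of pairs containing a separator, of the pairs $\{a_i,a_i'\}$, or of pairs inside some $B_j$. Indeed, none of these pairs lies inside a subset that is being ordered in types 1 to 4. We alter no other costs below.

*Step 2: isolating $W_j$.* We work with orderings of $T_j$. The function $d_{yy'}-p_{y'}+p_y$ is non-negative, and vanishes exactly when $y$ precedes $y'$. Let $\Phi_1$ be the sum of these functions over the precedences
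$$a_i,a_i'\prec e_i\prec e_i'\prec a_{i+1},a_{i+1}',\qquad b_j\prec r\prec b_j'\quad(r\in R),$$
plus $\sum_iK_{\{a_i,a_i'\}}$. Then $\Phi_1\ge0$, with equality exactly when (W1) holds.

Next, let
$$\Phi_2=\sum_{i=1}^m\big(d(b_j,e_i')+d(b_j',e_i)-d(b_j,e_i)-d(b_j',e_i')\big).$$
Under (W1), the $i$th term is twice the length of $[p_{b_j},p_{b_j'}]\cap[p_{e_i},p_{e_i'}]$. So, under (W1), we have $\Phi_2\ge0$, with equality exactly when (W2) holds.

Now assume (W1) and (W2). Let $z_i$ be the indicator of $q=i$, and let $Y_i$ be the total length of the members of $B_j$ before the $i$th pair. For $i\le m$, up to additive constants,
$$p_{e_i}=\ell(B_j)(z_1+\dots+z_i),\qquad\tfrac12(p_{a_i}+p_{a_i'})=Y_i.$$
So the $z_i$ and $Y_i$ agree with potentials. The same is true of
$$z_iY_i=Y_i-\ell(B_j)(z_1+\dots+z_{i-1}).$$
By (1), $K_{B_j}=\sum_{i\le m}2\lambda_iz_iY_i(\ell(B_j)-Y_i)$. It follows that
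$$\sum_{i=1}^m2\lambda_iz_i\,(Y_i-1-X_{ji})^2$$
agrees with a function $\Phi_3$ that is $-K_{B_j}$ plus a potential. This sum vanishes exactly when (W3) holds. Hence $W_j$ is the set of lexicographic minimisers of $(\Phi_1,\Phi_2,\Phi_3)$.

For a parameter $\mu$, consider the distance terms of $\mu^3\Phi_1+\mu^2\Phi_2+\mu\Phi_3$. Those that involve no bracket are the same for every $j$. Form $c$ by adding to $c^0$ one copy of these terms, and the terms that involve $b_j$ or $b_j'$ for every $j$. Only pairs permitted in Step 1 are altered. On the orderings of each $T_j$, up to a potential,
$$c\cdot d=\mu^3\Phi_1+\mu^2\Phi_2+\mu\Phi_3+c^0\cdot d.$$
Therefore, for any potentials $\varphi_1,\dots,\varphi_m$ chosen independently of $\mu$, and all large $\mu$, the minimisers of $c^0\cdot d+\varphi_j$ over $W_j$ form a $c$-cell.

*Step 3: type 5.* On $W_j$, the distances inside $A$ and inside $A'$ agree with potentials. After cancelling them, what remains of $c^0\cdot d$ is
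$$g=\sum_{i=1}^m\lambda_i\Big(\sum_{r\in R}\ell_r\,d(a_i,r)+X_{ji}\,d(a_i',b_j)\Big).$$
The ruler occupies at most two consecutive runs, whose members are determined by $q$. By Proposition 1(b), $g$ does not depend on the order within a run.

By (2), changing $(a_i,a_i')$ to $(a_i',a_i)$ increases $g$ by
$$\kappa_i\quad\text{if }q\ge i,\qquad\qquad\kappa_i+2\lambda_i^2\big(\ell(R)-X_{ji}\big)\quad\text{if }q<i,$$
regardless of the order within the other pairs. Add multiples of the potentials $p_{a_i}-p_{a_i'}$ to make every $\kappa_i$ zero. Since $X_{ji}\le\ell(R)$, every ordering of type 5 is now a minimiser among the orderings in $W_j$ with its value of $q$.

Finally, add multiples of $z_1,\dots,z_m$ to make these $m+1$ minima equal. The resulting potential $\varphi_j$ gives a cell that contains the $j$th set of type 5. □

### 5.3 The bounds

**Theorem 2** *As $n\to\infty$, the following hold.*

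(a) *Integer length vectors give $2^{\Omega(n^4)}$ different face structures on $n$ facilities. Real length vectors give at most $2^{O(n^4\log n)}$.*

(b) *For some integer lengths, $P(n,\ell)$ has $2^{\Omega(n^3)}$ facets. For all real lengths, it has at most $2^{O(n^3\log n)}$.*

*Proof* Take $m=\Omega(n)$ such that the construction uses at most $n$ facilities. Add any spare facilities to the core, with length 1. By Lemma 1, they play no role.

Let $(x_1,\dots,x_m)$ range over $\{1,\dots,2^{m^3}-1\}^m$. The set $F$ and the layout $\pi^*$ depend only on $h$ and $X$. By Lemmas 2, 6 and 7, some facet contains $F$ and misses $\pi^*$ exactly when $x_h=\theta(X)$. So the face structure determines every $x_h$. This gives $(2^{m^3}-1)^m=2^{\Omega(n^4)}$ face structures.

Now fix one of these length vectors, and remove from $F$ the layouts that come from type 2. For every $X$, some facet contains the remaining layouts and misses $\pi^*$. To see this, take $c$ from Lemma 7, and apply Lemma 2(b) with arbitrary $c$-cells in place of the sets of type 2. By Lemmas 2(c) and 6, an inequality inducing this facet satisfies (10) with $t_*>0$.

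The affine hull of the polytope is $K_N=0$. So a facet determines its normalised coefficients $\gamma$ up to a positive factor and a common additive constant. By (7) and (10), it therefore determines $X$. This gives $2^{m^3}$ distinct facets.

For the upper bounds we use the method of Goodman and Pollack [9] and Alon [1]. Put $D=\binom n2$. By [3, Theorem 1], whose proof does not use integrality, the polytope spans a hyperplane of $\mathbb R^D$ that avoids the origin. Its facets are thus the zero sets of those functions
$$\pi\mapsto\det\big(d^{\pi_1},\dots,d^{\pi_{D-1}},d^\pi\big)$$
that are not identically zero and do not take both signs. So there are at most $(n!)^{D}=2^{O(n^3\log n)}$ facets.

It also follows that the face structure is determined by the signs of at most $(n!)^D$ polynomials in $\ell$, each of degree at most $D$. Any $\nu\ge n$ polynomials of degree at most $D$ in $n$ real variables have at most $(O(\nu D/n))^n$ sign patterns in $\{-,0,+\}^\nu$ [16,24]. With $\nu=(n!)^D$, this is $2^{O(n^4\log n)}$. □

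The same sign-pattern bound shows that comparisons between sums of lengths distinguish only $2^{O(n^2)}$ cases. They are therefore far from determining the face structure.

Exponentially large lengths are necessary in part (b), by a volume argument of Bárány (see [25]). For integer lengths, the convex hull of $2P(n,\ell)$ and the origin is a full-dimensional lattice polytope in $[0,2\ell(N)]^D$. A triangulation on its vertices has at most $D!\,(2\ell(N))^D$ simplices. Hence $P(n,\ell)$ has at most $(D+1)!\,(2\ell(N))^D$ facets. For unit or polynomially bounded integer lengths, this is $2^{O(n^2\log n)}$.

## 6 Concluding remarks

The facets found in [3] persist for all lengths, but in general the condition for a set of layouts to be a face can be any semialgebraic cone. A complete linear description of the distance polytopes would have to reflect all such conditions, and would need more inequalities for general lengths than for unit lengths.

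Several questions remain. First, the bounds in Theorem 2 differ by a factor of $\log n$ in the exponent. They also count face structures with the layouts labelled, and we have not proved a lower bound up to isomorphism. Second, Theorem 1 realises each cone by a single face, or by a finite choice of facets. We do not know which cones are realised by a single facet. Third, we do not know the least $n$ for which the face structure depends on $\ell$, or whether the graph of the polytope depends on $\ell$ at all.
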